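# Dimension-free estimation of spectral bounds in gradient algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider gradient algorithms for $Ax=b$, with $A$ bounded, self-adjoint and positive-definite on a Hilbert space. The inverse step-sizes are placed between running moment estimators of the bounds $m$ and $M$ of the spectrum seen by the initial gradient. Pronzato, Zhigljavsky and Bukina proved that these estimators are consistent for matrices, without a rate. We extend consistency to arbitrary spectra and, for their golden-ratio arcsine step-sizes, show that the relative error after $k$ iterations is at most
$$\tanh^2\frac{L+CL^{2/3}\log k+C\log^3k}{4k}.$$
Here $e^{-L}$ is the smaller of the initial spectral masses near $m$ and $M$. The constant $C$ depends only on the relative length of the initial estimated interval, which is assumed to be non-degenerate and to contain the first two inverse step-sizes. Neither the dimension nor a spectral gap is involved. For $\log^3k\ll L\le k$ the bound is asymptotically the worst-case error of the Lanczos method. It covers estimators based on first moments alone for two of the three step-size rules; for the third rule these estimators can fail. With higher moments and only $O(\log k)$ inner products, the error is at most $(1+L)^2k^{-2+o(1)}$.

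## 1 Introduction and motivation

The gradient algorithm for minimizing $\frac12(Ax,x)-(b,x)$ is $x_{k+1}=x_k-g_k/\beta_k$, with $g_k=Ax_k-b$, so that
$$g_{k+1}=g_k-Ag_k/\beta_k,\qquad k=0,1,2,\dots \tag{1}$$
Inverse step-sizes $\beta_k$ that follow the arcsine distribution on the spectral interval $[m,M]$ allow it to approach the worst-case rate of conjugate gradients, see [9] and, for separable convex functions, [2]. When $m$ and $M$ are unknown, they can be replaced by the extreme values of Rayleigh-type quotients met along the trajectory [9, 13]. The step-sizes then depend on the estimators, and the estimators on the step-sizes.

Pronzato, Zhigljavsky and Bukina [10, Th. 2 and 3] showed that this loop yields consistent estimators. To our knowledge theirs is the strongest result available for these estimators. It leaves three questions open.

1. It rests on the attraction of the gradient to the two extreme eigenvectors of a fixed matrix, and gives no rate. The algorithm, however, is meant to be stopped long before $k$ reaches the dimension.
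2. For deterministic step-sizes it requires moments of order at least two. For first moments, [10] reports only the evidence of simulations.
3. The estimators recommended in [10, Eq. (21)] are updated only $O(\log k)$ times, and their precision is studied there numerically.

We answer these questions without changing the estimators. Th. 1 gives consistency for every spectral measure, under a condition on the step-size distribution that cannot be weakened. Our main result, Th. 2, is a non-asymptotic, dimension-free error bound for golden-ratio step-sizes, with an optimal leading constant. Together with Example 1, it decides the first-moment question for each of the three rules of [10]. Th. 3 treats $O(\log k)$ updates, and Th. 4 bounds the rate of convergence of (1). The constants in Th. 2–4 depend on the relative length of the initial estimated interval. Exact arithmetic is assumed throughout.

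Adaptive choice of Chebyshev parameters has a long history, see [8]. The fact that eigenvalues outside a trial set are revealed by growth at the rate of the Green function is used for that purpose in [3], and it also underlies our proofs. Among recent works, Wang et al. [12] use running extreme curvatures and prove convergence to the best constant step-size; their estimators need not converge to $m$ and $M$. Lu, Diakonikolas and Wang [7] recover both extreme eigenvectors by a parameter-free gradient method on the sphere, at the gap-dependent, unaccelerated rate. The benchmark for gap-free estimation is the Lanczos method, whose error from a random start in $\mathbb R^n$ is $O((\log n/k)^2)$ [4, 11]. It optimizes over the whole Krylov space, whereas the estimators below only observe the successive gradients.

## 2 Spectral measures generated by a gradient algorithm

Let $A$ be a bounded self-adjoint operator with spectrum in $(0,\infty)$. Following [1, 10], we describe $g_k$ by the spectral probability measure $\nu_k$ of $A$ at $g_k/\|g_k\|$. Its moments are
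$$\mu_i^{(k)}=\int\lambda^i\,\nu_k(d\lambda)=\frac{(A^ig_k,g_k)}{(g_k,g_k)}.$$
We denote by $m<M$ the extreme points of the support of $\nu_0$, and put $\rho=M/m$. For a matrix, $m$ and $M$ are the extreme eigenvalues present in $g_0$. By (1),
$$\nu_{k+1}(d\lambda)\propto(\lambda-\beta_k)^2\,\nu_k(d\lambda). \tag{2}$$
All our $\beta_k$ lie in $(m,M)$. Hence $m$ and $M$ stay in the support of $\nu_k$, and the Cauchy–Schwarz inequality gives
$$m<\mu_1^{(k)}\le\mu_2^{(k)}/\mu_1^{(k)}\le\mu_3^{(k)}/\mu_2^{(k)}\le\dots<M. \tag{3}$$

## 3 Estimation of the end points of the spectrum

### 3.1 Estimators and step-size rules

Fix an integer $i\ge1$. The *full estimators* are
$$\hat m_k=\min_{j\le k}\mu_1^{(j)},\qquad \hat M_k=\max_{j\le k}\mu_i^{(j)}/\mu_{i-1}^{(j)}. \tag{4}$$
For *restricted estimators*, the minimum and the maximum each run over $j=0,1,2$ and a prescribed set of later update times. In both cases we write $I_k=[\hat m_k,\hat M_k]=[c_k-h_k,c_k+h_k]$. These intervals increase with $k$. The relative error is
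$$\varepsilon_k=\frac{\max\{\hat m_k-m,\ M-\hat M_k\}}{M-m}.$$

After two initial steps with $\beta_0,\beta_1\in(m,M)$, the algorithm uses
$$\beta_k=c_k+h_ka_k,\qquad k\ge2,$$
for a given sequence $a_k\in[-1,1]$. The three rules of [10, Eqs. (15)–(17)] derive it from a sequence $\{\alpha_j\}$:
$$a_k=\alpha_k, \tag{5a}$$
$$(a_{2j},a_{2j+1})=(\alpha_j,-\alpha_j), \tag{5b}$$
$$(a_{2j},a_{2j+1})=(|\alpha_j|,-|\alpha_j|). \tag{5c}$$
The *golden sequence* is $\alpha_j=\cos\pi u_j$, where $u_j=(j+1)\varphi \bmod 1$ and $\varphi=(1+\sqrt5)/2$.

### 3.2 Consistency

**Theorem 1.** *Let $\{a_k\}$ have an asymptotic distribution $\chi$, symmetric about zero. Put $U(x)=\int\log|x-t|\,\chi(dt)$ and consider the condition*
$$U(x)\le U(1)\quad\text{for all }x\in(-1,1). \tag{6}$$

*(i) Assume (6), and that some $I_k$ has positive length (which is automatic for $i\ge2$). Assume that there is an infinite set $S$ of indices $s$ along which $a_s\to-1$ and, if $i=1$, also $\limsup a_{s+1}<0$. Then $\varepsilon_k\to0$ for the full estimators, whatever $\nu_0$ is. The same holds for restricted estimators provided that, for each $s\in S$, $\hat m$ is updated at time $s$, and $\hat M$ at time $s+1$ if $i\ge2$ or at time $s+2$ if $i=1$.*

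*(ii) If (6) fails and $\nu_0$ is uniform on $[m,M]$, then $\varepsilon_k\not\to0$, for every $i$ and any update times.*

All proofs are in Sect. 5.

**Remark 1.** The theorems of [10] are stated for matrices and with strict inequality in (6). The arcsine distribution gives equality. Their assumption that $1$ belongs to the support of $\chi$ provides the set $S$ when $i\ge2$, and also, almost surely, when $i=1$ and the $a_k$ are i.i.d. Any infinite subset of $S$ may replace $S$, so the updates can be arbitrarily rare. For $i=1$ the assumption on $I_k$ is needed: if $\nu_0$ is symmetric and the initial steps are steepest-descent steps, every $I_k$ is a single point.

For the golden sequence and $i=1$, Lemma 1 below provides $S$ under (5a) and (5b). Rule (5c) behaves differently.

**Example 1.** Let $i=1$ and let $\nu_0$ be supported on $\{m,M\}$, with $1/2<\nu_0(\{M\})<1$. Rescale $[m,M]$ to $[-1,1]$, and let $z>0$ be the mean of $\nu_0$. By (2), a step with rescaled parameter $\zeta$ subtracts $2\operatorname{artanh}\zeta$ from the $\operatorname{artanh}$ of the mean. Two steepest-descent steps therefore give the means $-z$ and $z$, so $I_2=[-z,z]$. Under (5c), the step $\zeta=z|\alpha_j|$ keeps the mean in $[-z,z]$, and the next step returns it to $z$. The estimators never move again, whatever $\{\alpha_j\}$ is.

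### 3.3 Precision after $k$ iterations

From now on we assume that, for some $\tau>0$,
$$\beta_0,\beta_1\in I_2,\qquad \hat M_2-\hat m_2\ge\tau M. \tag{7}$$
The first condition holds for steepest-descent steps, $\beta_j=\mu_1^{(j)}$. For $i\ge2$ it also holds for minimum-residual steps, $\beta_j=\mu_2^{(j)}/\mu_1^{(j)}$, and the second condition holds with $\tau=\operatorname{var}(\nu_0)/M^2$. Define
$$L_k=-\log\min_{z\in\{m,M\}}\nu_0\{\lambda:|\lambda-z|\le(M-m)k^{-2}\},$$
$$\Delta_k=\min\{L_k,k\}^{2/3}\log k+\log^3k.$$

**Theorem 2.** *Assume (7) and use the full estimators with the golden sequence, under rule (5a) or (5b) with $i\ge1$, or under rule (5c) with $i\ge2$. There is a constant $C$, depending only on $\tau$, such that for all $k\ge3$*
$$\varepsilon_k\le\tanh^2\frac{L_k+C\Delta_k}{4k}. \tag{8}$$

The proof starts from an idea in the proof of [10, Th. 3]: for a two-point measure, a step taken near an end of $I_k$ drives a moment ratio out of $I_k$. For $i=1$, a second step on the same side of the centre plays the role of the higher moment. Without spectral gaps there is no uniform attraction to $\{m,M\}$. We show instead, by convexity, that growth of the normalized gradient while $I_k$ is nearly constant forces $\nu_k$ to concentrate temporarily near *some* pair of points symmetric about $c_k$, which is impossible. The growth is therefore small, and this bounds the accumulated estimation error.

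**Remark 2.** If $m$ and $M$ both carry mass at least $w>0$, then $L_k\le\log(1/w)$. Thus $\varepsilon_k=O(k^{-2}\log^6k)$ for every fixed matrix and starting point satisfying (7). The same order holds for continuous spectra if the mass within distance $\delta$ of each end is at least a fixed power of $\delta$ for small $\delta$.

The constant $4$ in (8) is optimal, even for the Lanczos method. The construction below is of the classical Gauss-quadrature type, compare [11].

**Proposition 1.** *Let $0<m<M$, $k\ge3$ and $L\ge\log(k+2)$. There is a measure $\nu_0$ on $k+3$ points of $[m,M]$, with mass $e^{-L}$ at each of $m$ and $M$, for which every non-zero vector $P(A)g_0$ with $\deg P\le k$ has Rayleigh quotient at least*
$$m+(M-m)\tanh^2\frac{L-\log(k+1)}{4k+2}.$$
*If $L\le k$ and $\rho\ge2$, then also $\operatorname{var}(\nu_0)\ge M^2/64$.*

When $L\le k$ and $L/\log^3k\to\infty$, this lower bound on the relative error is asymptotically equal to the right-hand side of (8) with $L$ in place of $L_k$. We do not claim that the remainder $\Delta_k$ is optimal.

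### 3.4 Updates at record moments only

Let $F_1=F_2=1,F_3=2,\dots$ be the Fibonacci numbers. The records of the golden sequence occur at $j=F_p-1$ [10]. We call the numbers $s=2F_p-1$, $p\ge3$, that is $3,5,9,15,25,\dots$, *record times*. The *record estimators* update $\hat m$ at the record times $s$ and $\hat M$ at the times $s+1$. They need $O(\log k)$ inner products in $k$ iterations. For $i=4$ they are, up to the initialization, those of [10, Eq. (21)].

**Theorem 3.** *Assume (7) and use the record estimators with $i\ge2$, the golden sequence and rule (5c). There is a constant $C$, depending only on $\tau$, such that for all $k\ge3$*
$$\varepsilon_k\le\frac{(1+L_k)^2}{k^2}\,e^{C\sqrt{\log k}}.$$

## 4 Rate of convergence of the algorithm

Put $R_k=\|g_k\|^2/\|g_0\|^2$, and let $R_\infty=[(\sqrt\rho-1)/(\sqrt\rho+1)]^2$ be the worst-case asymptotic rate of conjugate gradients. In [10, Th. 5] the $\alpha_j$ are confined to $[-1+\delta,1-\delta]$ with $\delta>0$, and the resulting rate is larger than $R_\infty$. This safety margin is unnecessary.

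**Theorem 4.** *There is a constant $C$, depending only on $\tau$, such that for all $k\ge3$*
$$\log\frac{R_k}{R_\infty^k}\le C\log\rho\,\log k+\begin{cases}C\Delta_k&\text{under the assumptions of Th. 2},\\ (1+L_k)\,e^{C\sqrt{\log k}}&\text{under those of Th. 3}.\end{cases}$$

Since $\Delta_k=O(k^{2/3}\log k)$, the first case gives $R_k^{1/k}\le R_\infty[1+O(k^{-1/3}\log k)]$, uniformly over all operators and starting points with given $\rho$ and $\tau$.

## 5 Proofs

### 5.1 Two moment inequalities

Let $I=[c-h,c+h]\subset[m,M]$ with $h>0$, and use the coordinate $x=(\lambda-c)/h$. Denote by $\sigma_s,\zeta,\zeta'$ the images of $\nu_s,\beta_s,\beta_{s+1}$. Suppose that $\mu_1^{(s)}\in I$ and that

(a) $\mu_2^{(s+1)}/\mu_1^{(s+1)}\le c+h$, or (b) $\mu_1^{(s+2)}\le c+h$.

Then (2) gives
$$\int(1+x)\,d\sigma_s\ge0,\qquad\int(1-x)(x-\zeta)^2W(x)\,d\sigma_s\ge0, \tag{9}$$
with $W(x)=1+hx/c$ in case (a) and $W(x)=(x-\zeta')^2$ in case (b).

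**Proof of Th. 1.** Take for $I$ the limit of the $I_k$. Let $\zeta_j$ be the image of $\beta_j$, so that $\zeta_j-a_j\to0$. Then $\sigma_k\propto\pi_k^2\sigma_2$, where $\pi_k(x)=\prod_{j=2}^{k-1}(x-\zeta_j)$. For every $x$ and $\delta>0$,
$$\limsup_k\ \sup_{|y-x|\le\delta}\frac1k\log|\pi_k(y)|\le\int\log(|x-t|+2\delta)\,\chi(dt),$$
and the right-hand side decreases to $U(x)$ as $\delta\to0$. In particular $U$ is upper semicontinuous. A finite covering gives, for compact $\mathcal K$,
$$\limsup_k\ \sup_{\mathcal K}\frac1k\log|\pi_k|\le\sup_{\mathcal K}U. \tag{10}$$

(i) Let $r$ be the largest value of $|x|$ on the support of $\sigma_2$, and suppose that $r>1$. Take $1<r'<r''<r$. The function $U$ is even and strictly increasing on $[1,\infty)$. By (6), its supremum on $[-r',r']$ is $U(r')$. On the other hand,
$$\liminf_k\ \inf_{|x|\ge r''}\frac1k\log|\pi_k(x)|\ge U(r'')>U(r'),$$
and $\sigma_2\{|x|\ge r''\}>0$. Hence $\sigma_k([-r',r'])\to0$ for every $r'<r$.

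Along a subsequence of $S$ we therefore have $\sigma_s\to p_+\delta_r+p_-\delta_{-r}$ weakly and $\zeta\to-1$; if $i=1$, we may also assume that $\zeta'$ has a negative limit. By (3), inequalities (9) hold, in case (a) if $i\ge2$ and in case (b) if $i=1$. With $X=p_+(r+1)$ and $Y=p_-(r-1)$, their limits are
$$Y\le X,\qquad XW(r)\le YW(-r).$$
This is impossible, since $X+Y>0$ and $W(r)>\max\{W(-r),0\}$. So $r=1$, that is, $I=[m,M]$.

(ii) Suppose that $I=[m,M]$. Choose $x_0\in(-1,1)$ and numbers with $U(x_0)>v_1>v_0>U(1)$. By semicontinuity, $U\le v_0$ on $\mathcal K=\{1-\delta\le|x|\le1\}$ for some $\delta>0$.

The average of $\log|x-t|$ over $x$ in an interval $J$ centred at $x_0$ is at least $\log|x_0-t|-2$, and it tends to $\log|x_0-t|$ as $J$ shrinks. By Fatou's lemma, $U$ has average larger than $v_1$ on some such $J\subset(-1,1)$. Since $t\mapsto\int_J\log|x-t|\,dx$ is continuous, the same is true of $k^{-1}\log|\pi_k|$ for large $k$.

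The density of $\sigma_2$ is a polynomial, so its logarithm is integrable. Jensen's inequality now gives $\int\pi_k^2\,d\sigma_2\ge c'e^{2kv_1}$ with $c'>0$. By (10), $\sigma_k(\mathcal K)\to0$, so $\liminf\mu_1^{(k)}>m$. With (3) this gives $\inf_k\mu_1^{(k)}>m$, a contradiction. ∎

### 5.2 Notation and auxiliary results

In the rest of the paper the sequence is golden and (7) holds. The letter $C$ and the symbol $O(\cdot)$ involve constants depending only on $\tau$. Let $\omega$ be the arcsine distribution on $[-1,1]$. We use the classical identity
$$G(x):=\int\log(2|x-t|)\,\omega(dt)=\operatorname{arccosh}\max\{|x|,1\},$$
and the bound $|G(x)-G(y)|\le\sqrt{2|x-y|}$.

For $j\ge2$ put $\xi_j(\lambda)=(\lambda-c_j)/h_j$ and $e_j=1-2h_j/(M-m)$. The sequence $e_j\in(0,1)$ is non-increasing. On $[m,M]$ we have $|\xi_j|\le2/\tau$, hence $G(\xi_j)\le\Gamma:=G(2/\tau)$. For $j\le l$,
$$\xi_j-\xi_l=\frac{c_l-c_j+(h_l-h_j)\xi_l}{h_j},\qquad |c_l-c_j|\le h_l-h_j,$$
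so that
$$|\xi_j-\xi_l|\le C(e_j-e_l)\quad\text{on }[m,M]. \tag{11}$$
Outside $I_l$, the numbers $\xi_j$ and $\xi_l$ have the same sign and $|\xi_j|\ge|\xi_l|$. In particular $G(\xi_j(\lambda))$ is non-increasing in $j$. Define
$$\Pi_t=\prod_{j=2}^{t-1}2(\xi_j-a_j),\qquad Z_t=\Big(\int\Pi_t^2\,d\nu_2\Big)^{1/2},\qquad\Phi_t=\sum_{j=2}^{t-1}G(\xi_j).$$
Then $\nu_t=\Pi_t^2\nu_2/Z_t^2$. The function $\Phi_t$ is non-decreasing as $\lambda$ moves away from $c_2$ in either direction, so its maximum on $[m,M]$ is
$$T_t=\max\{\Phi_t(m),\Phi_t(M)\}.$$
For an end $z\in\{m,M\}$ write $y_j(z)=G(\xi_j(z))$. We have $\tanh^2(y_j(m)/2)=(\hat m_j-m)/(\hat M_j-m)$, and similarly at $M$. Consequently
$$\sum_{j=2}^{k-1}\sqrt{e_j}\le T_k,\qquad\varepsilon_k\le\tanh^2\frac{T_k+2\Gamma}{2k}, \tag{12}$$
where the second inequality uses $k\,y_k(z)\le\Phi_k(z)+2\Gamma$. Our task is thus to bound $T_k$.

**Lemma 1.** *Let $J$ be a set of at most $N$ consecutive indices, $N\ge2$. Under each of the rules (5a)–(5c) the following hold, with absolute constants.*

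*(i) If $f$ has total variation $V$ on $[-1,1]$, then $\big|\sum_Jf(a_j)-|J|\int f\,d\omega\big|\le CV\log N$.*

*(ii) Let $x,w_j$ be real numbers with $|w_j-x|\le\delta$, and put $E=C(\log^2N+|J|\sqrt\delta)$. Then*
$$\sum_J\log(2|w_j-a_j|)\le|J|G(x)+E.$$
*If the $w_j$ have a common sign and $|w_j|\ge1+N^{-2}$, the sum is also at least $|J|G(x)-E$.*

*(iii) Any $\ell\ge C$ consecutive indices include an $s$ with $1+a_s\le C\ell^{-2}$ and, under (5a) and (5b), $a_{s+1}\le-1/4$.*

*Proof.* (i) Any $q\le N$ consecutive $u_j$ are a translate modulo 1 of the first $q$, so their discrepancy is at most $C\log N/q$ [5, Ch. 2, Th. 3.4]. Koksma's inequality [5, Ch. 2, Th. 5.1] bounds the error of an average by the discrepancy times the variation. Apply it to $f(\cos\pi u)$ under (5a), and to $f(\cos\pi u)+f(-\cos\pi u)$ otherwise. At most two indices are unpaired, and each contributes at most $V$.

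(ii) Apply (i) to $f(t)=\log[2(|x-t|+\delta')]$ with $\delta'=\delta+N^{-2}$. Its variation is at most $2\log(1+2N^2)$. Since $\omega\{|t-x|<v\}\le C\sqrt v$,
$$\int f\,d\omega-G(x)\le\int_0^\infty\frac{C\sqrt v\,\delta'}{v(v+\delta')}\,dv\le C\sqrt{\delta'}.$$
This proves the upper bound. For the lower bound, suppose that the $w_j$ are positive, the other case being symmetric. Let $w=\min w_j$, apply (i) to $\log[2(w-t)]$, and use $G(w)\ge G(x)-\sqrt{2\delta}$.

(iii) We have $|F_p\varphi-F_{p+1}|=\varphi^{-p}\le1/F_p$. So any $F_p$ consecutive $u_j$ lie, one for each grid point, within $1/F_p$ of a regular grid of $F_p$ points on the circle. Hence any $q$ consecutive $u_j$ meet every open arc of length $8/q$. Under (5a), choose $s$ with $u_s\in(1-C/\ell,1)$. Otherwise choose $s=2j+1$ with $u_j\in(0,C/\ell)$. Then $1+a_s\le C\ell^{-2}$. Under (5a) and (5b) we have $a_{s+1}=\cos[\pi(\varphi-1)]+O(1/\ell)$, and $\cos[\pi(\varphi-1)]<-0.36$. ∎

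The next lemma is a quantitative form of the contradiction in the proof of Th. 1.

**Lemma 2.** *There is $\kappa\in(0,1/4)$, depending only on $\tau$, with the following property. Let $l\ge s\ge2$. Suppose that (9) holds for $I=I_l$, either in case (a), or in case (b) with $\zeta'\le-1/8$. If $0<\eta\le\Gamma$ and $1+\xi_l(\beta_s)\le\kappa\eta^2$, then*
$$\nu_s\{|G(\xi_l)-\eta|>\kappa\eta\}\ge\kappa\eta^4.$$

*Proof.* Put $r=\cosh\eta$ and $d=r-1$, so that $\eta^2/2\le d\le C\eta^2$. Suppose that the conclusion fails. Apart from a mass at most $4\kappa d^2$, the measure $\sigma_s$ then consists of masses $p_+$ and $p_-$ located within $O(\kappa d)$ of $r$ and $-r$. Also $\zeta=-1+O(\kappa d)$.

Put $X=p_+(r+1)$ and $Y=p_-d$. For small $\kappa$ we have $X+Y\ge d/2$. The first inequality in (9), and the second divided by $d(r+1)$, give
$$Y-X\le C\kappa(X+Y),\qquad XW(r)-YW(-r)\le C\kappa(X+Y).$$
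Here the exceptional mass contributes $O(\kappa d)$ to each inequality, which has been absorbed on the right.

For small $\kappa$, the first inequality yields $X>0$ and $Y\le(1+C\kappa)X$. The second then yields $W(r)-\max\{W(-r),0\}\le C\kappa$. But this difference is at least $h_l/c_l\ge\tau/2$ in case (a), and it equals $-4r\zeta'\ge1/2$ in case (b). This is a contradiction when $\kappa$ is small enough. ∎

**Lemma 3.** *Under the assumptions of Th. 2, for all $t\ge2$ and $N\ge1$,*
$$\log(Z_{t+N}/Z_t)\le C\big[\log^2(2N)+N\sqrt{e_t-e_{t+2N}}\big].$$

*Proof.* Put $l=t+2N$, $\delta=e_t-e_l$, $H=G(\xi_l)$ and $Q_v=\prod_{j=t}^{t+v-1}2(\xi_j-a_j)$. By (11) and Lemma 1(ii), for integers $0\le v\le2N$,
$$\log|Q_v|\le vH+E\ \text{ on }[m,M],\qquad\log|Q_v|\ge vH-E\ \text{ where }H\ge1/N, \tag{13}$$
with $E=C[\log^2(2N)+N\sqrt\delta]$. For the second bound, note that $H\ge1/N$ implies $|\xi_l|\ge1+(2N)^{-2}$. We enlarge $C$ so that $E\ge1+\log N+N\sqrt\delta$.

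The function
$$\psi(v)=\tfrac12\log\int e^{2vH}\,d\nu_t$$
is convex, with $\psi(0)=0$ and $0\le\psi'\le\Gamma$. By (13), $\log(Z_{t+N}/Z_t)\le N\psi'(N)+E$. Let $B$ be a large constant depending only on $\tau$, and let $B'=6B(1+2/\kappa)$. It suffices to derive a contradiction from $\psi'(N)>B'E/N$.

*(i) A window on which $\psi'$ is nearly constant.* Define
$$v_0=N,\qquad\eta_q=\psi'(v_q),\qquad\ell_q=\lceil BE/\eta_q\rceil,\qquad v_{q+1}=v_q+3\ell_q.$$
Since $\psi'$ is bounded, there is a first $q$ with $\eta_{q+1}\le(1+\kappa/2)\eta_q$. For $B\ge\Gamma$ we have $\ell_j\le2BE/\eta_j$, and so
$$v_{q+1}-N\le\frac{6BE}{\eta_0}\sum_{j\ge0}(1+\kappa/2)^{-j}=\frac{B'E}{\eta_0}<N.$$
Write $\eta=\eta_q$ and $\ell=\ell_q$. Then $BE/N\le\eta\le\Gamma$, and $\eta\le\psi'\le(1+\kappa/2)\eta$ on $[v_q,v_q+3\ell]\subset[N,2N]$.

*(ii) Concentration.* Let $v$ be an integer in $[v_q+\ell,v_q+2\ell]$, and consider the probability measure $\tilde\nu=e^{2vH-2\psi(v)}\nu_t$. By Markov's inequality,
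$$\tilde\nu\{H>(1+\kappa)\eta\}\le e^{2\psi(v+\ell)-2\psi(v)-2\ell(1+\kappa)\eta}\le e^{-\kappa\ell\eta},$$
$$\tilde\nu\{H<(1-\kappa)\eta\}\le e^{2\psi(v-\ell)-2\psi(v)+2\ell(1-\kappa)\eta}\le e^{-2\kappa\ell\eta}.$$
So $\mathcal B=\{|H-\eta|>\kappa\eta\}$ satisfies $\tilde\nu(\mathcal B)\le2e^{-\kappa BE}\le1/2$. Off $\mathcal B$ we have $H\ge\eta/2\ge1/N$. Since $\nu_{t+v}\propto Q_v^2\nu_t$, (13) gives, for large $B$,
$$\nu_{t+v}(\mathcal B)\le4e^{(4-\kappa B)E}<\kappa e^{-4E}\le\kappa N^{-4}\le\kappa\eta^4. \tag{14}$$

*(iii) Contradiction.* As $\ell\ge B/\Gamma$, we can choose $s=t+v$ in this range by Lemma 1(iii), and $s+2\le l$. We have $1/\ell\le\eta/B$ and $\sqrt\delta\le E/N\le\eta/B$. By (11), for large $B$,
$$1+\xi_l(\beta_s)\le1+a_s+C\delta\le C\eta^2/B^2\le\kappa\eta^2.$$
If $i=1$, we also have $\xi_l(\beta_{s+1})\le-1/4+C\delta\le-1/8$. The estimators are full, so (9) holds for $I_l$. Lemma 2 now contradicts (14). ∎

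**Lemma 4.** *Let $3\le t\le k$, and let $z\in\{m,M\}$ satisfy $\operatorname{dist}(z,I_{t-1})\ge2(M-m)k^{-2}$. Suppose that*
$$\log|\Pi_t(\lambda)|\ge\Phi_t(\lambda)-D\quad\text{for all }\lambda\in[m,M]\text{ with }|\xi_{t-1}(\lambda)|\ge1+k^{-2}. \tag{15}$$
*Then $\log Z_t\ge\Phi_t(z)-L_k/2-D-C\log k$.*

*Proof.* Let $V$ be the set of $\lambda\in[m,M]$ within $(M-m)k^{-2}$ of $z$. Its distance from $I_{t-1}$ is at least $(M-m)k^{-2}$, so (15) applies on $V$. Since $\beta_0,\beta_1\in I_2$, (2) gives $\nu_2(V)\ge k^{-8}\nu_0(V)\ge k^{-8}e^{-L_k}$. On $V$ we have $|\xi_j(\lambda)-\xi_j(z)|\le Ck^{-2}$, hence $\Phi_t(\lambda)\ge\Phi_t(z)-C$. Integrate $\Pi_t^2$ over $V$. ∎

### 5.3 The error bounds

**Proof of Th. 2.** Write $T=T_k$, $\theta=\min\{1,T^{-1/3}\log k\}$ and $\mathcal E=T^{2/3}\log k+\log^3k$. Divide time into blocks $[t_b,t_{b+1})$ by
$$t_0=2,\qquad N_b=\lceil\theta^2t_b\rceil,\qquad t_{b+1}=t_b+N_b,$$
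and put $\delta_b=e_{t_b}-e_{t_{b+2}}\le1$. Note that $t_b+2N_b\le t_{b+2}$.

At most $2\theta^{-2}$ of the $t_b$ lie in a range $[2^q,2^{q+1})$, and their $\delta_b$ add up to at most $2e_{2^q}$. By the Cauchy–Schwarz inequality, the monotonicity of $e_j$ and (12),
$$\sum_{t_b<k}\theta^2t_b\sqrt{\delta_b}\le4\theta\sum_{2\le2^q<k}2^q\sqrt{e_{2^q}}\le8\theta\sum_{j=2}^{k-1}\sqrt{e_j}\le8\theta T.$$
There are $O(\theta^{-2}\log k)$ blocks with $t_b<k$. Therefore
$$\sum_{t_b<k}\big(\log^2k+N_b\sqrt{\delta_b}\big)\le C(\theta^{-2}\log^3k+\theta T)\le C\mathcal E.$$

Let $3\le t\le k$, and truncate the last block at $t$. Summing Lemma 3 over the blocks gives
$$\log Z_t\le C\mathcal E. \tag{16}$$
Next apply the lower bound of Lemma 1(ii) on each block, with $N=k$, $x=\xi_{t_b}(\lambda)$ and $w_j=\xi_j(\lambda)$. Since $G(\xi_{t_b})\ge G(\xi_j)$ for $j\ge t_b$, we obtain (15) with $D=C\mathcal E$.

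Fix an end $z$. Let $t\in[2,k]$ be the largest integer such that $\operatorname{dist}(z,I_j)\ge2(M-m)k^{-2}$ for all $2\le j<t$. Lemma 4 and (16) give $\Phi_t(z)\le L_k/2+C\mathcal E$; this is trivial if $t=2$. For $t\le j<k$ we have $y_j(z)\le C/k$. Hence
$$T\le L_k/2+C(T^{2/3}\log k+\log^3k).$$
Young's inequality now gives $T\le L_k+C\log^3k$. Also $T\le\Gamma k$. Thus $\mathcal E\le C\Delta_k$, and
$$T_k\le L_k/2+C\Delta_k,\qquad\log Z_k\le C\Delta_k. \tag{17}$$
The bound (8) follows from (12). ∎

**Proof of Proposition 1.** Put $w=e^{-L}\le1/5$, $\eta=[L-\log(k+1)]/(2k+1)$ and $r=\cosh\eta$. Rescale $[m,M]$ to $[-r,1]$. Place mass $w$ at each of $-r$ and $1$, and spread the rest equally over the $k+1$ zeros of the Chebyshev polynomial of degree $k+1$. Gauss quadrature is exact up to degree $2k+1$, so
$$\int(1+x)P^2\,d\nu_0\ge(1-2w)\int(1+x)P^2\,d\omega-w(r-1)P(-r)^2. \tag{18}$$
The polynomials $V_j(\cos\phi)=\cos[(j+\frac12)\phi]/\cos(\phi/2)$ are orthonormal for $(1+x)\,d\omega$, and
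$$w(r-1)\sum_{j=0}^kV_j(-r)^2=2w\sum_{j=0}^k\sinh^2[(j+\tfrac12)\eta]\le\frac{w(k+1)}2e^{(2k+1)\eta}=\frac12.$$
Expand $P$ in the $V_j$. The Cauchy–Schwarz inequality then shows that the right-hand side of (18) is non-negative. So every Rayleigh quotient is at least $-1$, a relative error of at least $(r-1)/(r+1)=\tanh^2(\eta/2)$.

If $L\le k$, then $r<1.13$. In the original scale, $\operatorname{var}(\nu_0)\ge\frac12(1-2w)(M-m)^2/(r+1)^2\ge(M-m)^2/16$, which is at least $M^2/64$ for $\rho\ge2$. ∎

**Proof of Th. 3.** Fix $k$. If $s^+$ is the record time following $s$, then $3s/2\le s^+\le2s$. At a record time $s=2F_p-1$ we have $1+a_s=1-\cos(\pi\varphi^{-p})\le Cs^{-2}$. Inequalities (9) hold there for $I_{s+1}$, in case (a). Since $\hat m_{s+1}=\hat m_s$,
$$1+\xi_{s+1}(\beta_s)\le1+a_s\le Cs^{-2}. \tag{19}$$
As $y_j(z)$ is non-increasing in $j$,
$$T_{t'}\le4T_t\quad\text{for }3\le t\le t'\le2t. \tag{20}$$

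The range $[2,k)$ splits into $O(\log k)$ blocks on which $I_j$ is constant. Lemma 1(ii) with $\delta=0$ gives, for $3\le t\le k$,
$$\log|\Pi_t|\le\Phi_t+C\log^3k\quad\text{on }[m,M], \tag{21}$$
and also (15) with $D=C\log^3k$. Put $K=C_1(L_k+\log^3k)\ge1$ with $C_1$ large, and $\mathcal G_t=\{\lambda\in[m,M]:\Phi_t(\lambda)\ge T_t-K\}$. By (21) and Lemma 4,
$$1-\nu_t(\mathcal G_t)<\kappa k^{-4}, \tag{22}$$
provided that an end $z$ with $\Phi_t(z)=T_t$ is at distance at least $2(M-m)k^{-2}$ from $I_{t-1}$.

Let $s\le k$ be a record time with $T_s\ge K$. Let $z$ be an end and $z'$ the other one. We say that $z$ *leads* at $s$ if $\Phi_s(z)>\Phi_s(z')+K$. We say that it is *settled* at $s$ if
$$y_{s+1}(z)\le B\sqrt{KT_s}/s,$$
where $B$ is a large constant depending only on $\tau$.

*(i) Unsettled ends.* Suppose that $z$ is not settled, and put $\eta=y_{s+1}(z)$. Then $\eta>BK/s\ge B/k$. For large $B$, it follows that $\operatorname{dist}(z,I_{s+1})\ge h_{s+1}\eta^2/2\ge2(M-m)k^{-2}$, and that the right-hand side of (19) is at most $\kappa\eta^2$.

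Let $\lambda_*$ be the point between $I_{s+1}$ and $z$ where $G(\xi_{s+1})=(1-\kappa/2)\eta$. For $2\le j<s$,
$$|\xi_j(z)|-|\xi_j(\lambda_*)|\ge\cosh\eta-\cosh[(1-\kappa/2)\eta]\ge\kappa\eta^2/4.$$
By the concavity of $\operatorname{arccosh}$ and the Cauchy–Schwarz inequality,
$$\Phi_s(z)-\Phi_s(\lambda_*)\ge\sum_{j=2}^{s-1}\frac{\kappa\eta^2}{4\sinh y_j(z)}\ge\frac{\eta^2(s-2)^2}{C\,\Phi_s(z)}\ge\frac{B^2K}{9C}>K.$$
Hence
$$(1-\kappa/2)\,y_{s+1}(z)\le G(\xi_{s+1})\le y_{s+1}(z)\quad\text{on the part of }\mathcal G_s\text{ between }c_2\text{ and }z. \tag{23}$$

*(ii) A leading end is settled.* If $z$ leads, all of $\mathcal G_s$ lies between $c_2$ and $z$. If $z$ were not settled, (22) and (23) would contradict Lemma 2 with $l=s+1$.

*(iii) If $s^+\le k$, some end is settled at $s$ or at $s^+$.* By (ii) we may assume that no end leads at either time. Since
$$\Phi_{s^+}(z)-\Phi_s(z)=y_s(z)+(s^+-s-1)\,y_{s+1}(z)$$
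and $s^+-s-1\ge s/6$, we get $|y_{s+1}(M)-y_{s+1}(m)|\le6(2K+\Gamma)/s$.

Suppose that neither end is settled at $s$, and let $\eta$ be the larger of the two values $y_{s+1}(z)$. For large $B$ their difference is at most $\kappa\eta/2$. By (23), $|G(\xi_{s+1})-\eta|\le\kappa\eta$ on $\mathcal G_s$. Again (22) contradicts Lemma 2.

*(iv) Slow growth.* We claim that there is a constant $X_0>\Gamma$ with the following property: if $s\le k$ is a record time and $T:=T_s=KX$ with $X\ge X_0$, then
$$T_t\le25\,T\quad\text{for all }t\le\min\{k,\ sX^{1/4}\}. \tag{24}$$
By (20) we may assume that $t>s^+$. By (iii), an end $z$ is settled at $s$ or at $s^+$. Hence, for large $X_0$,
$$\Phi_t(z)\le4T+\Gamma+2B\sqrt{KT}\,X^{1/4}=4T+\Gamma+2BTX^{-1/4}\le5T.$$
If $T_{s'}\le6T$ at all record times $s'\le t$, then $T_t\le24T$ by (20). Otherwise let $s'\le t$ be the first record time with $T_{s'}>6T$. Then $T_{s'}\le24T$. The other end $z'$ leads at $s'$, so it is settled there, and
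$$\Phi_t(z')\le24T+\Gamma+5BTX^{-1/4}\le25T.$$
This proves (24).

*(v) Conclusion.* For $q\ge0$, let $s_q$ be the first record time $s$ with $T_s\ge KX_0e^{5q}$, and let $s_q=\infty$ if there is none. Since $T_3\le\Gamma$, we have $s_q>3$, so (20) gives $T_{s_q}\le4KX_0e^{5q}$ when $s_q$ is finite. As $100<e^5$, (24) shows that $s_{q+1}>e^qs_q$ whenever $s_{q+1}\le k$. The first $q$ with $s_q>k$ therefore satisfies $q\le2+\sqrt{2\log k}$, and (20) gives $T_k\le4KX_0e^{5q}$. Together with (21), this yields
$$\max\{T_k,\ \log Z_k\}\le(1+L_k)\,e^{C\sqrt{\log k}}. \tag{25}$$
The theorem follows from (12). ∎

**Proof of Th. 4.** We have $1-\lambda/\beta_j=[\xi_j(\lambda)-a_j]/[\xi_j(0)-a_j]$. Hence $R_k=R_2Z_k^2/\Pi_k(0)^2$, and $R_2\le\rho^4$.

Put $x_*=(\rho+1)/(\rho-1)$. Since $I_j\subset[m,M]$, we have $|\xi_j(0)-a_j|=c_j/h_j+a_j\ge x_*+a_j$. The function $\log[2(x_*+t)]$ has variation $\log\rho$ on $[-1,1]$, so Lemma 1(i) gives
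$$\log|\Pi_k(0)|\ge(k-2)G(x_*)-C\log\rho\,\log k.$$
Finally, $G(x_*)=-\frac12\log R_\infty$, and $G(x_*)\le\Gamma$ because $x_*\le2/\tau$. The two bounds follow from (17) and (25). ∎
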